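\documentclass[aps,prd,11pt,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\rms}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}

\title{A Lieb-Schultz-Mattis bound on the number of near-zero modes in the supersymmetric Sachdev-Ye-Kitaev model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds on the number of low-lying states of the supersymmetric Sachdev-Ye-Kitaev (SYK) model. Its Hamiltonian is $H=Q^2$, where $Q$ has odd degree $q$ in $N$ Majorana fermions and Gaussian couplings, normalized so that the mean energy is $N$. The bounds hold for large even $N$ with probability at least $1-e^{-N}$. For fixed $q\ge5$ and $0\le p<(q-2)/8$, at least $\exp(cN^{(q-2-8p)/(q+12)})$ states have energy at most $N^{-2p}$. For $q\ge7$ this reaches below the Schwarzian scale $1/N$, and for each $p$ the exponent tends to one as $q$ increases. For $q=3$ we obtain $\exp(cN^{1/15})$ states of bounded energy. If $q$ lies between a large multiple of $\log N$ and a small multiple of $N$, at least $2^{(1-\epsilon)N/2}$ states have an energy exponentially small in $q$, with constants depending on $\epsilon$. The corresponding bounds hold around every point between the extreme eigenvalues of $Q$, and also for even $q$. They follow from the fact that the sign flips of the fermions are symmetries of the ensemble which act projectively on the states. For fixed $q$ our bounds fall short of the expected number $e^{s_0N}$.
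\end{abstract}

\maketitle

\section{Introduction}

The number of states close to the ground state distinguishes a Fermi liquid from a system without quasiparticles. A Fermi liquid on $N$ sites has only a few many-body levels within an energy $1/N$ of its ground state. The Sachdev-Ye-Kitaev (SYK) model \cite{SY,Kitaev,MS} is believed to have exponentially many \cite{GPS,review}. This property is also a main reason for regarding it as a model of a nearly extremal black hole.

In the supersymmetric model \cite{FGMS} the Hamiltonian is the square of a supercharge $Q$, so the low-lying states are the near-zero modes of $Q$. Garc\'ia-Garc\'ia, Jia and Verbaarschot \cite{GJV} studied them as one studies the small eigenvalues of the QCD Dirac operator. Using exact diagonalization for $q=3$ and the Q-Hermite approximation, they found that the density of $Q$ at the origin grows exponentially with $N$, although it is an exponentially small fraction of the total. The super-Schwarzian theory predicts the same \cite{SW}. No index accounts for these states, since the Witten index of the model vanishes \cite{FGMS}.

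The rigorous results known to us concern much coarser scales. Feng, Tian and Wei \cite{FTW} determined the global density, which for fixed odd $q$ gives no weight to the origin. For even $q$, the free energy is known at every fixed temperature and the spectral edge is known to leading order \cite{He}, see also \cite{GPSZ,BKM}. These results count levels in windows whose width is proportional to $N$. The local law of Benigni and Cipolloni \cite{BC}, again for even $q$, reaches windows slightly wider than order one, but only in the central part of the spectrum.

This leaves a basic question open. Does the finite-$N$ model have a large number of states in an energy window that shrinks as a power of $N$, and if so, what puts them there?

In this paper we show that it does for every fixed $q\ge5$, and that the reason is a symmetry. Reversing the sign of one fermion preserves the law of the couplings, and these $N$ operations are implemented by anticommuting matrices. We use this fact twice. A topological argument shows that the spectrum of $Q$ has no large gap anywhere, in particular not at the origin. A geometric argument then shows that a window which contains one level contains many. A small set of levels would have almost no Berry curvature, and a nearly flat family of subspaces cannot carry the projective symmetry unless its dimension is large.

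The argument is in the spirit of the Lieb-Schultz-Mattis theorem \cite{LSM}, and it uses Hastings' quasi-adiabatic transport \cite{Hastings}. The ideas that a symmetry which holds only on average can be anomalous, and that anomalies can be detected in the space of couplings, appear in \cite{KNS,MW} and \cite{CFLS}. The smallness of fermionic expectation values, on which our estimates rest, was exploited for the SYK model in \cite{HO,ACKK}.

The plan is the following. Section II defines the model and states the results. Section III rules out gaps. Section IV contains the curvature argument and completes the proofs. Section V discusses what remains open. Two inequalities for Majorana operators are proved in Appendices A and B.

\section{Model, number of levels and thermodynamic properties}

\subsection{The SYK model}

Let $N$ be even and $D=2^{N/2}$, and let $\gamma_1,\dots,\gamma_N$ be Hermitian $D\times D$ matrices with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For $S\subset\{1,\dots,N\}$, let $\gamma_S$ be the ordered product of the $\gamma_i$ with $i\in S$. The matrix $\Gamma_S=i^{|S|(|S|-1)/2}\gamma_S$ is Hermitian and unitary. For $3\le q\le N/2$ we set
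\begin{equation}\label{model}
Q=Q(g)=\sqrt{\frac Nd}\sum_{|a|=q}g_a\Gamma_a,\qquad d=\binom Nq ,
\end{equation}
where the $g_a$ are independent standard Gaussian variables. For odd $q$ this is the supercharge, and $H=Q^2$. For even $q$ the usual SYK Hamiltonian is $H=Q$.

Let $P$ be the fermion parity. An operator is called even if it commutes with $P$. The Hermitian matrix $\chi_i=i\gamma_iP$ anticommutes with $\gamma_i$ and commutes with the other $\gamma_j$. Therefore
\begin{equation}\label{sym}
\chi_iQ(g)\chi_i=Q(g^{(i)}),\qquad \{\chi_i,\chi_j\}=2\delta_{ij},
\end{equation}
where $g^{(i)}$ is obtained from $g$ by reversing the sign of every $g_a$ with $i\in a$.

We write $\|X\|$ for the operator norm and $\|X\|_2^2=\Tr X^\dagger X$. For a random matrix we put $\rms X=(\E\|X\|_2^2)^{1/2}$. The letters $C,c$ denote positive constants, which are absolute unless a dependence is indicated.

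\subsection{The number of levels in a small window}

Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $Q$, and let
\[
n(E,w)=\#\{j:\ |\lambda_j-E|\le w\}.
\]

\begin{theorem}\label{fixed}
Fix $q\ge3$, even or odd. If $q\ge5$, fix $0\le p<(q-2)/8$ and put $w=N^{-p}$. If $q=3$ or $4$, put $p=0$ and let $w$ be a sufficiently large constant. There is $c=c(q)>0$ such that for all large even $N$, with probability at least $1-e^{-N}$,
\begin{equation}\label{main}
n(E,w)\ \ge\ \exp\Big(cN^{\frac{q-2-8p}{q+12}}\Big)\qquad\text{for every }E\in[\lambda_1,\lambda_D].
\end{equation}
\end{theorem}

\begin{theorem}\label{growing}
For every $0<\epsilon<1$ there is $c=c(\epsilon)>0$ with the following property. If $N$ is even and large, and $c^{-1}\log N\le q\le cN$, then with probability at least $1-e^{-N}$,
\[
n(E,e^{-cq})\ \ge\ 2^{(1-\epsilon)N/2}\qquad\text{for every }E\in[\lambda_1,\lambda_D].
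\]
\end{theorem}

Since $Q$ is traceless, $E=0$ is always allowed. For odd $q$, $n(0,w)$ is the number of states of $H$ with energy at most $w^2$. For even $q$, the choice $E=\lambda_1$ counts the states within $w$ of the ground state. Given any $p\ge0$ and $\epsilon>0$, Theorem~\ref{fixed} provides $\exp(N^{1-\epsilon})$ levels in a window $N^{-p}$ once $q$ exceeds a constant depending on $p$ and $\epsilon$.

\subsection{Thermodynamic properties}

Let $S(\beta)$ be the entropy of the Gibbs state of a single sample. If $H\ge E_*$, then $S(\beta)\ge\log\Tr e^{-\beta(H-E_*)}$. Taking $E_*=0$ for odd $q$ and $E_*=\lambda_1$ for even $q$ gives, respectively,
\[
S(\beta)\ge\log n(0,\beta^{-1/2})-1,\qquad S(\beta)\ge\log n(\lambda_1,\beta^{-1})-1 .
\]
For fixed $q\ge5$, the entropy is therefore at least of order $N^{(q-2-8p)/(q+12)}$ at $\beta=N^{2p}$ in the supersymmetric model, and at $\beta=N^p$ in the ordinary model. The large $N$ saddle point ceases to be reliable at $\beta\sim N$ \cite{MS,SW}. Our range extends beyond this scale for odd $q\ge7$ and even $q\ge12$. For $\log N\ll q\ll N$, Theorem~\ref{growing} gives $S(\beta)=(1-o(1))\frac N2\log2$ with high probability whenever $\beta$ is polynomial in $N$.

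\subsection{Two properties of fermionic interactions}

We state here two estimates whose proofs are given in the appendices. For fixed $q$, bounds like the first are known from the study of the commutation index \cite{HO,ACKK,Linz}.

\begin{lemma}\label{lip}
For all real couplings, $\|Q(g)\|\le L|g|$, where $|g|$ is the Euclidean norm and $L^2=N(Cq/N)^{\lceil q/2\rceil}$.
\end{lemma}

By Weyl's inequality, each ordered eigenvalue of $Q$, and each ordered singular value of $Q-E$, is an $L$-Lipschitz function $\phi$ of $g$. Gaussian concentration \cite{BLM} then gives
\begin{equation}\label{conc}
\Pb\big(\pm(\phi-\E\phi)\ge t\big)\le e^{-t^2/2L^2}.
\end{equation}

The second estimate says that the interaction terms move any small subspace almost entirely out of itself. Define the positive map
\[
\Phi(X)=\frac1d\sum_{|a|=q}\Gamma_aX\Gamma_a .
\]
For a random orthogonal projection $\Pi$ of rank $n$, with $\E n>0$, put
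\begin{equation}\label{defs}
\nu=\E n,\qquad R=\frac{\E n^2}{\nu},\qquad \kappa=\frac{\rms{\Phi(\Pi)}}{\sqrt\nu}.
\end{equation}

\begin{lemma}\label{expand}
(a) We have $D^{-1/2}\le\kappa\le\big(C(q+\log R)/N\big)^{q/2}$.

(b) For each $\epsilon>0$ there are $C_\epsilon,c_\epsilon>0$ such that $\kappa\le C_\epsilon e^{-c_\epsilon q}$ whenever $R\le D^{1-\epsilon}$ and $q\le c_\epsilon N$.
\end{lemma}

\section{Absence of spectral gaps}

Put $E_r=\E\lambda_r$.

\begin{proposition}\label{gap}
For $1\le r<D$ we have $E_{r+1}-E_r\le CL\sqrt{N\log q}$.
\end{proposition}

To prove this we construct a family of typical couplings, with only $3N$ parameters, in which every gap is forced to close. The obstruction is related to the one for linear spaces of invertible matrices \cite{ALP}, and it is an instance of the topological period-index problem \cite{AW}.

Let $G$ be the finite group generated by the $\chi_i$. Let $\omega_i$ be its one-dimensional complex representation $\chi_j\mapsto(-1)^{\delta_{ij}}$. Write $S(W)$ for the unit sphere of a representation $W$, and put
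\[
X_m=\prod_{i=1}^mS(\omega_i\oplus\omega_i),\qquad 0\le m\le N .
\]
Thus $X_0$ is a point, $X_N=(S^3)^N$, and $\chi_i$ acts as the antipodal map on the $i$th factor. We call a $G$-equivariant complex vector bundle \emph{spinorial} if $-1\in G$ acts on its fibres as $-1$.

\begin{lemma}\label{rank}
The rank of a spinorial bundle on $X_N$ is divisible by $D$.
\end{lemma}

\begin{proof}
We use homotopy invariance, the exact sequence of a pair and the Thom isomorphism in equivariant $K$-theory \cite{Segal}. If $-1$ acts trivially on $X$, then $K_G^*(X)$ splits according to the action of $-1$ on the fibres. Let $K^*(X)$ be the spinorial summand. The Clifford algebra on $N$ generators is a full matrix algebra, so all classes in $K^0(X_0)$ have rank divisible by $D$.

We first show that $1-\omega_i$ annihilates $K^*(X_m)$ for all $i$ and $m$. The element $h=\prod_{j\ne i}\chi_j$ satisfies $hk=\omega_i(k)kh$ for $k\in G$. Its action on a spinorial bundle $\mathcal E$ is therefore an equivariant isomorphism $\mathcal E\otimes\omega_i\cong h^*\mathcal E$. On each sphere $h$ acts as $\pm1$, and multiplication by complex phases gives an equivariant homotopy to the identity. Hence $\mathcal E\otimes\omega_i\cong\mathcal E$. The same argument on $X_m\times S^1$, with trivial action on $S^1$, covers $K^1$.

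Now let $X=X_{m-1}$. For $j=1,2$, the pair formed by the ball and the sphere of $\omega_m^{\oplus j}$ gives, with the Thom isomorphism, an exact sequence
\[
K^0(X)\longrightarrow K^0\big(X\times S(\omega_m^{\oplus j})\big)\stackrel{\partial_j}{\longrightarrow}K^1(X).
\]
The Thom class of $\omega_m\oplus\omega_m$ restricts to $1-\omega_m$ times the Thom class of $\omega_m$. So if $\xi\in K^0(X_m)$ and $\xi'$ is its restriction to $X\times S(\omega_m)$, then
\[
\partial_1\xi'=(1-\omega_m)\partial_2\xi=0 .
\]
Thus $\xi'$ is pulled back from $X_{m-1}$, and the rank of $\xi$ is the rank of a class in $K^0(X_{m-1})$. Induction on $m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{gap}]
For $y=(y_1,\dots,y_N)\in(S^3)^N$, let $Y_a=\bigotimes_{i\in a}y_i$. This is a unit vector in $(\mathbb R^4)^{\otimes q}$. Take independent standard Gaussian vectors $\xi_a$ in that space and set
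\[
g_a(y)=\langle\xi_a,Y_a\rangle .
\]
For each $y$, the couplings $g(y)$ have the SYK law. Moreover $g(\chi_iy)=g(y)^{(i)}$.

Let $\phi=\lambda_{r+1}-\lambda_r$. If $\phi(g(y))$ were positive for all $y$, then by Eq.~\eqref{sym} the lowest $r$ eigenvectors would span a spinorial bundle of rank $r$. This contradicts Lemma~\ref{rank}. So in every realization $\phi(g(y))$ vanishes for some $y$.

For two points $y,y'$ put
\[
\Delta(y,y')=\max_a|Y_a-Y_a'|\le\min\big(2,\ q\max_i|y_i-y_i'|\big).
\]
The vectors $g(y)+g(y')$ and $g(y)-g(y')$ are independent because $|Y_a|=|Y'_a|$. The second has independent centered Gaussian entries with standard deviations at most $\Delta$. Conditionally on the first, $\phi(g(y))-\phi(g(y'))$ is an odd, $2L$-Lipschitz function of the second. It is therefore centered and sub-Gaussian with parameter $2L\Delta$. This step follows Schechtman's proof of Dvoretzky's theorem \cite{Schechtman}.

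For $t\le2$, the space $X_N$ is covered by $(Cq/t)^{3N}$ balls of $\Delta$-radius $t$. Dudley's entropy bound \cite{BLM} gives, for a fixed point $y_0$,
\[
\E\phi\le\E\sup_y\big[\phi(g(y_0))-\phi(g(y))\big]\le CL\int_0^2\sqrt{N\log(Cq/t)}\,dt\le CL\sqrt{N\log q}.\qedhere
\]
\end{proof}

\section{Berry curvature and the number of levels}

For fixed $q$, Proposition~\ref{gap} supplies only polynomially many levels in a window. We now show that there are many more.

Fix an even number $2\le\ell\le N$. Write $g=(g^0,x)$, where $x$ collects the couplings $g_a$ for which $a$ meets $\{1,\dots,\ell\}$. Accordingly $Q=Q_0+V(x)$. We have $\E V(x)^2=v\mathbf 1$ with
\[
1\le v\le\min(q\ell,N).
\]

Let $I_0\subset I_1\subset I_2$ be deterministic closed intervals, each obtained from the preceding one by adding a length $\tau>0$ at both ends. Let $\Pi_0,\Pi_1,\Pi$ be the corresponding spectral projections of $Q$. Define $\nu,R,\kappa$ by Eq.~\eqref{defs} for $\Pi$, and put
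\[
\nu_0=\E\Tr\Pi_0,\qquad b=\max(1,\sqrt v/\tau),\qquad \delta=N\kappa b^4 .
\]

\begin{proposition}\label{dichotomy}
There is an absolute constant $\delta_0\in(0,1)$ with the following property. If $\nu_0\ge1/2$, $\nu\le12\nu_0$ and $\delta\le\delta_0$, then $R\ge2^{\ell/2}/576$.
\end{proposition}

The proof occupies the next three subsections. Choose a smooth function $0\le f\le1$ that equals one on $I_0$, vanishes outside $I_1$ and satisfies $|f'|\le2/\tau$. Put $F=f(Q)$.

\subsection{Parallel transport}

Fix a smooth even function $0\le\eta\le1$ supported in $[-1,1]$, with $\eta(0)=1$, and define
\[
h(u)=\frac{1-\eta(u/\tau)}u .
\]
Write $\eta(u)=\int\hat\eta(s)\cos(su)\,ds$ with $\hat\eta$ rapidly decreasing. Then $h(u)=\int\hat\eta(s)\int_0^{s/\tau}\sin(tu)\,dt\,ds$. Hence $h(u)=\int e^{itu}\,dm(t)$ for a complex measure with
\[
\int d|m|\le C/\tau,\qquad\int|t|\,d|m|\le C/\tau^2 .
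\]
For Hermitian $V$ put $V^t=e^{itQ}Ve^{-itQ}$. The quasi-adiabatic connection \cite{Hastings} is
\[
\cA(V)=\int V^t\,dm(t).
\]
In an eigenbasis of $Q$ its entries are $h(\lambda_i-\lambda_j)V_{ij}$, so it is anti-Hermitian. Along a path $x(s)$ at fixed $g^0$, we define the unitary transport by $\dot T=-\cA(\dot Q)T$ and $T(0)=1$.

Then $\frac d{ds}(T^\dagger FT)=T^\dagger(\dot F+[\cA,F])T$, and
\[
(\dot F+[\cA,F])_{ij}=\eta\Big(\frac{\lambda_i-\lambda_j}\tau\Big)\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\,\dot Q_{ij}.
\]
Difference quotients at coinciding points are understood as derivatives. This entry vanishes unless both eigenvalues lie in $I_2$. Therefore
\begin{equation}\label{cov}
\|\dot F+[\cA,F]\|_2\le\frac2\tau\|\Pi\dot Q\Pi\|_2 .
\end{equation}

Let $V=V(x')$, where $x'$ is a standard Gaussian vector independent of $Q$. By permutation symmetry, $\E\Tr(\Pi\Gamma_a\Pi\Gamma_a)$ does not depend on $a$. The Cauchy-Schwarz inequality then gives
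\begin{equation}\label{first}
\rms{\Pi V\Pi}^2=v\,\E\Tr\big(\Pi\,\Phi(\Pi)\big)\le v\kappa\nu .
\end{equation}

All our paths consist of \emph{arcs} $x(s)=x\cos s+x'\sin s$, with $s$ in a subinterval of $[0,\pi/2]$ and $x,x'$ independent standard Gaussian vectors. At each point of an arc, $Q$ has the SYK law and the velocity is a standard Gaussian vector independent of $Q$. Equations~\eqref{cov} and \eqref{first} show that for a path made of at most four arcs,
\begin{equation}\label{parallel}
\rms{TF_{\rm start}T^\dagger-F_{\rm end}}\le Cb\sqrt{\kappa\nu}.
\end{equation}

\subsection{Curvature and holonomy}

Let $V_1,V_2$ be independent copies of $V$, both independent of $Q$. Let $\partial_j$ be the derivative with respect to $Q$ in the direction $V_j$. The curvature is the anti-Hermitian matrix
\[
\cF=\partial_1\cA(V_2)-\partial_2\cA(V_1)+[\cA(V_1),\cA(V_2)] .
\]
Duhamel's formula gives $\partial_1V_2^t=i\int_0^t[V_1^s,V_2^t]\,ds$. It follows that
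\begin{equation}\label{curv}
\cF=\int[V_1^s,V_2^t]\,dm_2(s,t),\qquad\int d|m_2|\le C/\tau^2,
\end{equation}
for a deterministic measure $m_2$.

In an eigenbasis, $\cF_{ik}=\sum_jc_{ijk}\big[(V_1)_{ij}(V_2)_{jk}-(V_2)_{ij}(V_1)_{jk}\big]$. With $\lambda_{ij}=\lambda_i-\lambda_j$, the coefficients are
\[
c_{ijk}=\frac{h(\lambda_{ik})-h(\lambda_{jk})}{\lambda_{ij}}-\frac{h(\lambda_{ij})-h(\lambda_{ik})}{\lambda_{jk}}+h(\lambda_{ij})h(\lambda_{jk}).
\]
Suppose that $\lambda_k\in I_1$ and $\lambda_i,\lambda_j\notin I_2$. Then $h(\lambda_{ik})=1/\lambda_{ik}$ and $h(\lambda_{jk})=1/\lambda_{jk}$, and the three terms cancel. Consequently
\[
\cF\Pi_1=\Pi\cF\Pi_1+(1-\Pi)\cF'\Pi_1 ,
\]
where $\cF'$ is obtained from Eq.~\eqref{curv} by inserting $\Pi$ between the two factors of each product.

To estimate the first term, let $\Psi$ be the average of $V\Pi V$ over $V$ alone. It satisfies $0\le\Psi\le N\Phi(\Pi)$. With $U=e^{i(t-s)Q}$,
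\[
\rms{\Pi V_1^sV_2^t\Pi}^2=\E\Tr(\Psi U\Psi U^\dagger)\le\rms\Psi^2\le N^2\kappa^2\nu .
\]
For the second term, Eq.~\eqref{first} gives $\rms{V_1^s\Pi V_2^t\Pi}^2\le v^2\kappa\nu$. The same bounds hold with $V_1$ and $V_2$ exchanged. Since $F=\Pi_1F$ and $\tau^{-2}\le v\tau^{-2}\le b^2$, we obtain for $\delta\le1$
\begin{equation}\label{flat}
\rms{F\cF}=\rms{\cF F}\le Cb^2\big(N\kappa+\sqrt\kappa\big)\sqrt\nu\le C\sqrt{\delta\nu}.
\end{equation}

We now integrate the curvature over a triangle. Let $x_1,x_2,x_3$ be independent standard Gaussian vectors. Write $F_j$ for the value of $F$ at $x_j$, and $T_{ij}=T_{ji}^\dagger$ for the transport along the arc from $x_j$ to $x_i$.

\begin{lemma}\label{hol}
If $\delta\le1$ and $\nu\ge1/2$, then
\[
\big|\E\Tr(T_{13}F_3T_{32}F_2T_{21}F_1)-\E\Tr F^3\big|\le C\sqrt\delta\,\nu .
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{parallel} we may replace $T_{13}F_3$ by $F_1T_{13}$, and $F_2T_{21}$ by $T_{21}F_1$. The error is at most $Cb\sqrt\kappa\,\nu\le C\sqrt\delta\,\nu$. It remains to compare $\Tr(F_1\Omega F_1^2)$ with $\Tr F_1^3$, where $\Omega=T_{13}T_{32}T_{21}$.

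For $s,\varphi\in[0,\pi/2]$ put
\[
y(\varphi)=x_2\cos\varphi+x_3\sin\varphi,\qquad x(s,\varphi)=x_1\cos s+y(\varphi)\sin s .
\]
At each point, $x$, $\partial_sx$ and $y'(\varphi)$ are independent standard Gaussian vectors. So Eq.~\eqref{flat} applies there, with $V_1=V(\partial_sx)$ and $V_2=V(y'(\varphi))$.

Let $U=U(s,\varphi)$ be the transport along the arc from $x_1$ to $x(s,\varphi)$. Let $\Omega_\varphi$ be the transport around the loop $x_1\to x_2\to y(\varphi)\to x_1$. Then $\Omega_0=1$ and $\Omega_{\pi/2}=\Omega$. The covariant derivatives $\nabla=\partial+\cA$ satisfy $\nabla_sU=0$ and $[\nabla_s,\nabla_\varphi]=\cF\sin s$, and $\nabla_\varphi U$ vanishes at $s=0$. Integrating $\partial_s(U^\dagger\nabla_\varphi U)$ gives
\[
\frac{d\Omega_\varphi}{d\varphi}=-\int_0^{\pi/2}U^\dagger\cF U\,\Omega_\varphi\,\sin s\,ds .
\]
Hence it suffices to bound $\E|\Tr(F_1U^\dagger\cF U\Omega_\varphi F_1^2)|$ at each point $(s,\varphi)$.

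This trace equals $\Tr(X\cF YZ)$, where
\[
X=UF_1U^\dagger,\qquad Y=(U\Omega_\varphi)F_1(U\Omega_\varphi)^\dagger,\qquad Z=U\Omega_\varphi F_1U^\dagger .
\]
Here $\|Z\|\le1$. Both $X$ and $Y$ are transports of $F_1$ along at most four arcs, so Eq.~\eqref{parallel} bounds their distance from the value $F$ at $x(s,\varphi)$. Decompose
\[
X\cF Y=X\cF F+F\cF(Y-F)+(X-F)\cF(Y-F).
\]
By Eq.~\eqref{flat}, the first two terms contribute at most $C\sqrt\delta\,\nu$. By Eq.~\eqref{curv}, the third contributes at most
\begin{equation}\label{third}
C\tau^{-2}\,\E\big[\|V_1\|\,\|V_2\|\,\|X-F\|_2\,\|Y-F\|_2\big].
\end{equation}

Wick's formula gives $\E\Tr e^{tV}\le De^{vt^2/2}$. Hence $\Pb(\|V\|>u)\le2De^{-u^2/2v}$ and $\E\|V\|^2\le CvN$. The event that $\|V_1\|$ and $\|V_2\|$ are both at most $4\sqrt{vN}$ contributes at most $CNb^4\kappa\nu=C\delta\nu$ to \eqref{third}. On its complement we use $\|X-F\|_2\|Y-F\|_2\le D$ and the Cauchy-Schwarz inequality, which give $CNb^2D^{3/2}e^{-4N}$. This is also at most $C\delta\nu$, because $\kappa\ge D^{-1/2}$ and $\nu\ge1/2$.
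\end{proof}\subsection{The projective symmetry}

Lemma~\ref{hol} says that the holonomy of a random triangle is nearly trivial on the window. The symmetry gives an upper bound on the same quantity. The way we use it is close to the inverse theorem of Gowers and Hatami for approximate representations \cite{GH}.

Fix $g^0$. Consider the Hilbert space of $\mathbb C^D$-valued functions of $x$ that are square integrable for the Gaussian measure. On it define
\[
(\mathsf S\psi)(x)=\E_{x'}\big[T(x,x')F(x')\psi(x')\big],
\]
where $T(x,x')$ is the transport along the arc from $x'$ to $x$. Since $T$ is unitary, $\|\mathsf S\|_2^2=\E_x\Tr F^2\le\E_xn$, with $n=\Tr\Pi$.

For $i\le\ell$, the map $g\mapsto g^{(i)}$ changes only $x$. By Eq.~\eqref{sym}, the operators
\[
(\mathsf U_i\psi)(x)=\chi_i\,\psi(x^{(i)}),\qquad 1\le i\le\ell,
\]
are mutually anticommuting unitary involutions. They commute with $\mathsf S$, because $F$ and $\cA$ are covariant under unitary conjugation. Every eigenspace of $\mathsf S^\dagger\mathsf S$ is thus a module over a Clifford algebra with $\ell$ generators, and has dimension at least $2^{\ell/2}$. It follows that $\|\mathsf S\|\le2^{-\ell/4}\|\mathsf S\|_2$, and
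\begin{equation}\label{anomaly}
|\Tr\mathsf S^3|\le\|\mathsf S\|\,\|\mathsf S\|_2^2\le2^{-\ell/4}\,\E_xn^{3/2}.
\end{equation}

The average of $\Tr\mathsf S^3$ over $g^0$ is exactly the triangle trace in Lemma~\ref{hol}. We have $\E\Tr F^3\ge\nu_0\ge\nu/12$. If $\delta_0$ is small enough, that lemma and Eq.~\eqref{anomaly} therefore yield
\[
\frac\nu{24}\le2^{-\ell/4}\,\E n^{3/2}\le2^{-\ell/4}\sqrt{\E n\;\E n^2}=2^{-\ell/4}\,\nu\sqrt R .
\]
This proves Proposition~\ref{dichotomy}.

\subsection{Proof of the theorems}

Let $w$ be the half-width of the window in either theorem, and put $u=w/4$. In both cases we can arrange that
\begin{equation}\label{wide}
u\ge C_1L\sqrt{N\log q}
\end{equation}
for any prescribed absolute constant $C_1$. For fixed $q$ the right side is of order $N^{1-\lceil q/2\rceil/2}$. This is bounded for $q=3,4$. For $q\ge5$ it is much smaller than $N^{-p}$, because $(q-2)/8\le\lceil q/2\rceil/2-1$. In Theorem~\ref{growing}, Eq.~\eqref{wide} holds if $c$ is small, since $L^2\le N(Cc)^{q/2}$ and $N\le e^{cq}$.

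We choose a target $M<D$ and integers $k,\ell$ with $M\le e^k$ as follows.
\begin{itemize}
\item For Theorem~\ref{fixed}, take $k=\lceil cN^{(q-2-8p)/(q+12)}\rceil$, $M=e^k$ and $\ell=4k$.
\item For Theorem~\ref{growing}, take $M=D^{1-\epsilon}$ and $k=\ell=N$.
\end{itemize}
We claim that, for $c$ small and $N$ large,
\begin{equation}\label{claim}
\Pb\big(n(E_r,2u)>M\big)>D^{-2}\qquad\text{for every }r .
\end{equation}

Suppose this fails for some $r$. For $0\le j\le k$, let $J_j$ be the interval centered at $E_r$ with half-width $u(1+j/k)$. By Eqs.~\eqref{conc} and \eqref{wide}, the expected number of eigenvalues in $J_0$ is at least $1/2$. In $J_k$ it is at most $M+1$. Since $(2M+2)^{1/k}<12$, the expected number grows by a factor less than $12$ from some $J_j$ to $J_{j+1}$. Take $I_0=J_j$, $I_2=J_{j+1}$ and $\tau=u/2k$.

The failure of \eqref{claim} also gives $\E n^2\le M\nu+1$, so $R\le M+2$. We now estimate $\delta$.

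For Theorem~\ref{fixed}, Lemma~\ref{expand}(a) gives $\kappa\le C_q(k/N)^{q/2}$, and $v\le4qk$ gives $b\le C_qk^{3/2}N^p$. Thus
\[
\delta\le C_q\,k^{(q+12)/2}\,N^{-(q-2-8p)/2}\le\delta_0
\]
if $c=c(q)$ is small.

For Theorem~\ref{growing}, we have $R\le D^{1-\epsilon/2}$ and $b\le8N^{3/2}e^{cq}$. Lemma~\ref{expand}(b) gives
\[
\delta\le CC_{\epsilon/2}\,N^7e^{(4c-c_{\epsilon/2})q}\le CC_{\epsilon/2}\,e^{(11c-c_{\epsilon/2})q}\le\delta_0
\]
if $c=c(\epsilon)$ is small and $N$ is large.

In both cases Proposition~\ref{dichotomy} implies $2^{\ell/2}/576\le M+2$, which is false for large $N$. This proves \eqref{claim}.

It remains to improve the probability. Let $\phi$ be the $(\lfloor M\rfloor+1)$th smallest singular value of $Q-E_r$. Equation~\eqref{claim} says that $\Pb(\phi\le2u)>2^{-N}$. By Eq.~\eqref{conc}, $\E\phi\le2u+L\sqrt{2N}$. Since $u\ge4L\sqrt N$, a second use of Eq.~\eqref{conc} gives
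\[
\Pb\big(n(E_r,3u)\le M\big)=\Pb(\phi>3u)\le e^{-3N}.
\]
With probability at least $1-e^{-N}$ we therefore have $n(E_r,3u)>M$ for all $r$, together with $|\lambda_1-E_1|\le u$ and $|\lambda_D-E_D|\le u$. By Proposition~\ref{gap} and Eq.~\eqref{wide}, every $E\in[\lambda_1,\lambda_D]$ is then within $u$ of some $E_r$. Hence $n(E,4u)>M$, and both theorems are proved.

\section{Outlook, holographic interpretation and conclusions}

We have shown that, for fixed odd $q\ge5$, the supersymmetric SYK model has a stretched exponential number of states whose energy vanishes as a power of $N$. For $q=3$ the same holds at bounded energy. When $\log N\ll q\ll N$, all but a vanishing fraction of the entropy lies below every inverse power of $N$. No saddle point or Q-Hermite approximation enters the proof.

In the holographic picture these states belong to a nearly extremal black hole. Our argument gives a microscopic reason why they cannot all be lifted. In the stated ranges of $q$, the projective action of the sign flips is incompatible with a thinly populated window at the scales we consider. Supersymmetry serves only to place the ground state at the center of the spectrum of $Q$.

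For fixed $q$ we have not proved the exponential growth found in \cite{GJV}. The expected count is $e^{s_0N+o(N)}$, with $s_0=\frac12\log(2\cos\frac\pi{2q})$ \cite{FGMS}. The loss occurs when Lemma~\ref{expand}(a) converts a polynomially small lower bound on $\kappa$ into a bound on the dimension. We do not expect the exponents in Theorem~\ref{fixed} to be optimal, and for small $q$ they are far from the expected value. We also obtain no information on the scale of the level spacing, where \cite{GJV} observed random matrix statistics, because our windows must be wider than $L\sqrt N$.

\appendix

\section{Expectation Values of Majorana Monomials}

Both Lemma~\ref{lip} and Lemma~\ref{expand} follow from one inequality, which controls all degrees at once.

\begin{lemma}\label{weights}
For every even density matrix $\rho$ and every real $z$,
\[
\sum_Sz^{|S|}\,(\Tr\rho\,\Gamma_S)^2\le(1+z^2)^{N/2}.
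\]
\end{lemma}

\begin{proof}
Take $m+1$ mutually anticommuting copies $\gamma_i^{(j)}$, $0\le j\le m$, of the $N$ Majorana operators. Put $A_{ij}=\mathrm i\,\gamma_i^{(0)}\gamma_i^{(j)}$ and
\[
W_j=\prod_{i=1}^N(1+zA_{ij}),\qquad w_i=(1+zA_{i1})\cdots(1+zA_{im}).
\]
Factors with different $i$ commute, so $W_1\cdots W_m=w_1\cdots w_N$.

For fixed $i$, the $A_{ij}$ are anticommuting Hermitian involutions. If $B$ is a real linear combination of $A_{i1},\dots,A_{i,j-1}$ with $\|B\|\le1$, then
\[
(1+zA_{ij})(1+B)(1+zA_{ij})=(1+z^2)(1+B'),\qquad B'=\frac{2zA_{ij}+(1-z^2)B}{1+z^2}.
\]
Since $4z^2+(1-z^2)^2=(1+z^2)^2$, we again have $\|B'\|\le1$. By induction $\|w_i\|^2\le2(1+z^2)^m$, and therefore
\begin{equation}\label{prod}
\|W_1\cdots W_m\|\le2^{N/2}(1+z^2)^{mN/2}.
\end{equation}

Place an arbitrary state on copy $0$, and the state $\rho$ on each of the other copies. The product is a state because $\rho$ is even. In the expansion of $W_j$, only sets $S$ of even size contribute to the expectation. For these, $\prod_{i\in S}A_{ij}=(-1)^{|S|/2}\Gamma_S^{(0)}\Gamma_S^{(j)}$. So the expectation of $W_1\cdots W_m$ equals that of $\Theta^m$ on copy $0$, where
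\[
\Theta=\sum_{|S|\ {\rm even}}(-1)^{|S|/2}z^{|S|}(\Tr\rho\,\Gamma_S)\,\Gamma_S .
\]
This matrix is Hermitian. Letting $m\to\infty$ in Eq.~\eqref{prod} gives $\|\Theta\|\le(1+z^2)^{N/2}$.

Finally, reversing the order of all products of the $\gamma_i$ is a linear anti-automorphism that preserves adjoints and traces. It maps $\rho$ to a density matrix $\tilde\rho$ with $\Tr\tilde\rho\,\Gamma_S=(-1)^{|S|/2}\Tr\rho\,\Gamma_S$ for even $|S|$. The sum in the lemma is $\Tr\tilde\rho\,\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lip}]
Let $Y=\sum_Sy_S\Gamma_S$ be even and Hermitian, of degree at most $2m\le N$. Its norm is attained on a vector of definite parity. The Cauchy-Schwarz inequality and Lemma~\ref{weights} with $z^2=2m/N$ give
\begin{equation}\label{evenbound}
\|Y\|\le z^{-m}(1+z^2)^{N/4}|y|\le(eN/2m)^{m/2}|y| .
\end{equation}
For even $q$ the lemma follows by taking $2m=q$ and using $d\ge(N/q)^q$.

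For odd $q$ let $X=\sum_ag_a\Gamma_a$. Disjoint monomials anticommute, so $X^2$ has degree at most $2q-2$. Fermionic hypercontractivity \cite{CL} gives $D^{-1}\Tr X^4\le9^q(D^{-1}\Tr X^2)^2$ for Hermitian $X$ of degree $q$. Hence the coefficient vector of $X^2$ has length at most $3^q|g|^2$. Equation~\eqref{evenbound} with $m=q-1$ now yields
\[
\|Q\|^2\le N\Big(\frac qN\Big)^q3^q\Big(\frac{eN}{2q-2}\Big)^{(q-1)/2}|g|^2\le N\Big(\frac{9eq}N\Big)^{(q+1)/2}|g|^2.\qedhere
\]
\end{proof}

\section{The Action of the Interaction on a Small Subspace}

This appendix proves Lemma~\ref{expand}. The lower bound in (a) follows from $\|\Phi(\Pi)\|_2^2\ge n^2/D\ge n/D$.

For the upper bounds, let $\Pi'=\Pi+P\Pi P=\sum_Sc_S\Gamma_S$. This matrix is even and positive, with $\Tr\Pi'=2n$ and $\|\Pi'\|_2^2\le4n$. Also $0\le\Phi(\Pi)\le\Phi(\Pi')$.

Let $\pi$ be the measure that places the mass $D\,\E c_S^2/4\nu$ at $\Lambda=N-2|S|$, for each $S$. Its total mass is at most one. Applying Lemma~\ref{weights} to $\Pi'/2n$ when $n>0$, with $z=e^{-2\theta}$, we obtain for all real $\theta$
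\begin{equation}\label{mgf}
\int e^{\theta\Lambda}\,d\pi\le R\,(\cosh2\theta)^{N/2}\le R\,e^{N\theta^2}.
\end{equation}

For even $|S|$ we have $\Phi(\Gamma_S)=\mu(\Lambda)\Gamma_S$, where $|\mu|\le1$ and $\binom Nq\mu(\Lambda)$ is the coefficient of $\zeta^q$ in $(1-\zeta)^{|S|}(1+\zeta)^{N-|S|}$. Consequently
\begin{equation}\label{kap}
\kappa^2\le4\int\mu(\Lambda)^2\,d\pi .
\end{equation}
Since $\log|1\pm\zeta|\le\pm\operatorname{Re}\zeta+|\zeta|^2/2$, Cauchy's estimate on the circle $|\zeta|=t$ gives
\begin{equation}\label{kraw}
|\mu(\Lambda)|\le d^{-1}t^{-q}\exp\big(t|\Lambda|+Nt^2/2\big).
\end{equation}

For (a), take $t=q/(|\Lambda|+\sqrt{qN})$. Then $|\mu(\Lambda)|\le\big(e(|\Lambda|+\sqrt{qN})/N\big)^q$. By Eq.~\eqref{mgf}, $\pi(|\Lambda|>s)\le2Re^{-s^2/4N}$, so
\[
\int|\Lambda|^{2q}\,d\pi\le\big(CN(q+\log R)\big)^q .
\]
Substituting in Eq.~\eqref{kap} proves (a).

For (b), the first inequality in Eq.~\eqref{mgf} gives, for $\theta>0$ and $0<\alpha<1$,
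\[
\pi\big(|\Lambda|\ge(1-\alpha)N\big)\le\frac{2R}D\,e^{\theta\alpha N}(1+e^{-4\theta})^{N/2}.
\]
Choose $\theta$ large and then $\alpha$ small, depending only on $\epsilon$, so that the right side is at most $2D^{-\epsilon/2}$. For $|\Lambda|<(1-\alpha)N$, take $t=q/N$ in Eq.~\eqref{kraw}. Using $d\ge(N-q)^q/q!$ and $q!\le e\sqrt q\,(q/e)^q$, we get
\[
|\mu(\Lambda)|\le e\sqrt q\,(1-q/N)^{-q}e^{-\alpha q+q^2/2N}\le e\sqrt q\,e^{-\alpha q/2}
\]
once $q/N$ is small enough in terms of $\alpha$. Equation~\eqref{kap} now gives $\kappa^2\le8D^{-\epsilon/2}+4e^2qe^{-\alpha q}$, which proves (b).

\begin{thebibliography}{99}

\bibitem{SY} S.~Sachdev and J.~Ye, Phys. Rev. Lett. {\bf 70}, 3339 (1993).

\bibitem{Kitaev} A.~Kitaev, \emph{A simple model of quantum holography}, talks at KITP (2015).

\bibitem{MS} J.~Maldacena and D.~Stanford, Phys. Rev. D {\bf 94}, 106002 (2016).

\bibitem{GPS} A.~Georges, O.~Parcollet and S.~Sachdev, Phys. Rev. B {\bf 63}, 134406 (2001).

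\bibitem{review} D.~Chowdhury, A.~Georges, O.~Parcollet and S.~Sachdev, Rev. Mod. Phys. {\bf 94}, 035004 (2022), arXiv:2109.05037.

\bibitem{FGMS} W.~Fu, D.~Gaiotto, J.~Maldacena and S.~Sachdev, Phys. Rev. D {\bf 95}, 026009 (2017), arXiv:1610.08917.

\bibitem{GJV} A.~M.~Garc\'ia-Garc\'ia, Y.~Jia and J.~J.~M.~Verbaarschot, \emph{Universality and Thouless energy in the supersymmetric Sachdev-Ye-Kitaev model}, arXiv:1801.01071.

\bibitem{SW} D.~Stanford and E.~Witten, JHEP {\bf 10}, 008 (2017).

\bibitem{FTW} R.~Feng, G.~Tian and D.~Wei, Peking Math. J. {\bf 2}, 41 (2019).

\bibitem{He} Y.~He, \emph{Free energy and spectral edge of the SYK model}, arXiv:2607.18998.

\bibitem{GPSZ} D.~Gamarnik, F.~Pernice, A.~Schmidhuber and A.~Zlokapa, \emph{The free energy limit of the SYK model at high temperature}, arXiv:2605.02768.

\bibitem{BKM} A.~Basu, P.~K.~Kothari and S.~Midha, \emph{Sharp bounds on ground state energy of the SYK model}, arXiv:2607.27185.

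\bibitem{BC} L.~Benigni and G.~Cipolloni, \emph{Local law and delocalization for the Sachdev-Ye-Kitaev model}, arXiv:2608.03771.

\bibitem{LSM} E.~Lieb, T.~Schultz and D.~Mattis, Ann. Phys. {\bf 16}, 407 (1961).

\bibitem{Hastings} M.~B.~Hastings, Phys. Rev. B {\bf 69}, 104431 (2004); M.~B.~Hastings and X.-G.~Wen, Phys. Rev. B {\bf 72}, 045141 (2005).

\bibitem{KNS} I.~Kimchi, A.~Nahum and T.~Senthil, Phys. Rev. X {\bf 8}, 031028 (2018).

\bibitem{MW} R.~Ma and C.~Wang, Phys. Rev. X {\bf 13}, 031016 (2023).

\bibitem{CFLS} C.~C\'ordova, D.~S.~Freed, H.~T.~Lam and N.~Seiberg, SciPost Phys. {\bf 8}, 001 (2020).

\bibitem{HO} M.~B.~Hastings and R.~O'Donnell, \emph{Optimizing strongly interacting fermionic Hamiltonians}, arXiv:2110.10701.

\bibitem{ACKK} E.~R.~Anschuetz, C.-F.~Chen, B.~T.~Kiani and R.~King, \emph{Strongly interacting fermions are non-trivial yet non-glassy}, arXiv:2408.15699.

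\bibitem{Linz} W.~Linz, \emph{$L$-systems and the Lov\'asz number}, arXiv:2402.05818.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Chapters 5 and 13.

\bibitem{ALP} J.~F.~Adams, P.~D.~Lax and R.~S.~Phillips, Proc. Amer. Math. Soc. {\bf 16}, 318 (1965).

\bibitem{AW} B.~Antieau and B.~Williams, Geom. Topol. {\bf 18}, 1115 (2014).

\bibitem{Segal} G.~Segal, Publ. Math. IH\'ES {\bf 34}, 129 (1968).

\bibitem{Schechtman} G.~Schechtman, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 1376}, 274 (1989).

\bibitem{GH} W.~T.~Gowers and O.~Hatami, Sb. Math. {\bf 208}, 1784 (2017).

\bibitem{CL} E.~A.~Carlen and E.~H.~Lieb, Commun. Math. Phys. {\bf 155}, 27 (1993).

\end{thebibliography}

\end{document}
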